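# How many branches of a KE-tableau must be kept? A classification for query answering in the description logic $\mathcal{DL}^{4,\times}_{\mathbf D}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KE$^\gamma$-tableau reasoner of Cantone, Nicolosi-Asmundo and Santamaria answers higher-order conjunctive queries in $\mathcal{DL}^{4,\times}_{\mathbf D}$ by matching them against the open branches of a tableau, of which there can be exponentially many. We ask how many branches must be kept to answer all queries with at most $h$ literals.

Fix any satisfiable terminology in the purely universal set-theoretic fragment behind the logic, and take the worst case over ABoxes of literals on at most $n$ uniquely named individuals. We prove that only two behaviours occur. Either the number is $\Theta(n^e(\log n)^\delta)$ for every sufficiently large fixed $h$, with an integer $e\ge0$ and $\delta\in\{0,1\}$ independent of $h$, or it is $n^{\Theta(h)}$. The case and the exponents $e,\delta$ are computable from the terminology. In the first case ABox consistency is decidable in polynomial time, and a randomized algorithm finds $2^{O(h)}n^e\log n$ adequate branches without building the tableau.

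## 1 Introduction

Decidable fragments of set theory offer a uniform way to reason with description logics (DLs) and rules. The fragment $\mathsf{4LQS^R}$ of [5] underlies the DL $\mathcal{DL}^{4,\times}_{\mathbf D}$, whose axioms translate into purely universal formulae. These axioms include Boolean combinations of roles, unrestricted role chains and cardinality restrictions. Rules over concepts and roles fit in the same fragment.

The Higher-Order Conjunctive Query Answering (HOCQA) problem for this logic was introduced in [6]. A substitution is an answer when the instantiated query holds in *some* model of the knowledge base (KB). In [7] the problem is treated in two phases: a KE$^\gamma$-tableau is built once for the KB, and each query is then matched against its open branches. The benchmark KB of [7] has four individuals and more than a million open branches.

In this paper we ask how many branches the second phase needs. Fix the terminology, let the ABox consist of literals on at most $n$ uniquely named individuals, and let queries have at most $h$ literals. One branch for each consistent ground query gives the bound $O(n^{2h})$. We show that every satisfiable terminology is of one of two kinds (Theorem 1).

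- It is *wild* if some ABoxes need $n^{\Omega(h)}$ branches.
- It is *tame* if the worst case is $\Theta(n^e(\log n)^\delta)$ for every sufficiently large fixed $h$, where the integer $e\ge0$ and $\delta\in\{0,1\}$ do not depend on $h$.

Thus, for large $h$, no terminology has a rate such as $\log\log n$, $\log^2n$ or $\sqrt n$. The classification is decidable (Theorem 2), and for tame terminologies adequate branches can be found efficiently (Theorem 3). Every pair $(e,\delta)$ is attained by a $\mathcal{DL}^{4,\times}_{\mathbf D}$-TBox. Section 4 transfers the classification to the semantics without unique names.

Reasoning from a selected set of models was developed for propositional theories by Kautz, Kearns and Selman [12] and by Khardon and Roth [13]. In software testing, the sets we consider are called constrained covering arrays [8, 16]. Two instances of our question are classical. With no axioms, it asks for independent families of sets, whose size is logarithmic [14]. With the axioms of a linear order, $h=1$ and a poset as ABox, it asks for the dimension of the poset [9]. We know of no earlier classification for arbitrary universal terminologies. The jumps in the speed of hereditary properties [1] are similar in spirit, but they count all models and involve no ABox.

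The main difficulty is that a terminology is not in general a constraint problem over a finite domain. Completing an ABox to a model is a sandwich problem, and such problems often require infinite templates [3]. The core of our proof shows that the models of a terminology that is not wild are described by finitely many finite templates, after boundedly many individuals are set aside.

Several tools are borrowed. The templates are a many-relation form of the matrix partitions of [10], whose sandwich problems are studied in [2]. Lemma 10 uses a random replacement of points by large sets, as in the sparse incomparability lemma [11]. Lemma 11 uses the signatures of Bulatov and Dalmau [4]. Our lower bounds build on the standard examples of [9].

## 2 Preliminaries

### 2.1 The set-theoretic fragment

We use the formulae on which the tableau of [7] operates. Variables of sort 0 are called *individuals*. The atoms $x\in X^1$ and $\langle x,y\rangle\in X^3$ are written $A(x)$ and $R(x,y)$.

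A *terminology* $\Phi$ has a finite vocabulary of such unary and binary predicates. It is a finite conjunction of formulae $(\forall z_1)\dots(\forall z_m)\varphi_0$, where $m\ge0$ and $\varphi_0$ is a propositional combination of atoms and equalities. Its free individuals are its *constants* and form a set $C$. We fix an upper bound $w\ge2$ on the numbers $m$.

Let $V$ be a finite set of individuals disjoint from $C$. A *literal on $V$* is an atom $A(a)$ or $R(a,b)$ with $a,b\in V\cup C$, or its negation. A *structure* $M$ on $V=V(M)$ is a set of literals on $V$ containing exactly one literal of each complementary pair. We read it as an interpretation with universe $V\cup C$ in which distinct names are unequal. It is a *model* if it satisfies $\Phi$. Throughout, $\Phi$ is assumed to have a model.

The *elements* of $M$ are the members of $V(M)$, so constants are not counted. For $W\subseteq V(M)$, the *restriction* $M|W$ consists of the literals of $M$ on $W$. A structure $N$ *extends* $M$ if $M\subseteq N$. Restrictions of models are models, and we have *locality*: a structure is a model if all its restrictions to at most $w$ elements are models.

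### 2.2 The logic $\mathcal{DL}^{4,\times}_{\mathbf D}$ and its query answering problem

The syntax of the logic and its translation are given in [6, 7]. We need only that a TBox and an RBox, possibly with rules, yield a terminology. Data types enter only through their set-theoretic translation.

An *ABox* on $V$ and a *ground query* on $V$ are sets of literals on $V$. A fixed collection of complex terms can be admitted in them by naming those terms in $\Phi$. The *length* of a query is its number of literals. A set of literals on $V$ is *consistent* if some model on $V$ contains it.

A higher-order query may also contain variables ranging over individuals and predicates. Under unique names its equality literals can be evaluated without the KB, so we omit them. Since $\Phi$ is universal, a substitution $\sigma$ answers a query $\psi$ over an ABox $\mathcal A$ exactly when $\mathcal A\cup\psi\sigma$ is consistent.

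**Definition 1.** An *$h$-cover* of an ABox $\mathcal A$ on $V$ is a set $\mathcal F$ of models on $V$ containing $\mathcal A$, such that every ground query $Q$ of length at most $h$ with $\mathcal A\cup Q$ consistent is contained in a member of $\mathcal F$. We write $\mathrm{br}_\Phi(h,n)$ for the maximum, over all $V$ with $|V|\le n$ and all ABoxes on $V$, of the least size of an $h$-cover.

Let $\phi_{\mathcal{KB}}$ consist of $\Phi$ in clausal form, $\mathcal A$, and all true equality and inequality literals on $V\cup C$. Given a set of open complete branches, the matching procedure of [7] returns $\sigma$ when one of them contains all literals of $\psi\sigma$.

**Lemma 1.** *Over all KE$^\gamma$-tableaux for $\phi_{\mathcal{KB}}$, the least number of open complete branches on which matching correctly answers all queries of length at most $h$ equals the least size of an $h$-cover.*

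*Proof.* An open complete branch contains a literal of every ground instance of every clause, and no false equality literal. Hence any structure containing its other literals is a model. Replacing each branch of an adequate set by one such structure gives an $h$-cover.

Conversely, apply the bivalence rule to every atom. Each model containing $\mathcal A$ then appears as an open complete branch, and the branches corresponding to an $h$-cover are adequate. ∎

The additional applications of bivalence matter. In Example 1 of [7], the literal *isPartOf*(*Italy*, *Rome*) is consistent with the KB but is put on no branch, because the relevant clause instance is already fulfilled. So Theorem 3 of [7] needs further expansion of the branches. We do not use that theorem.

**Definition 2.** The terminology $\Phi$ is *wild* if there is an integer $\gamma\ge1$ such that $\mathrm{br}_\Phi(\gamma r,n)=\Omega(n^r)$ for every fixed $r\ge1$. It is *tame of type $(e,\delta)$*, for an integer $e\ge0$ and $\delta\in\{0,1\}$, if $\mathrm{br}_\Phi(h,n)=\Theta(n^e(\log n)^\delta)$ for every sufficiently large fixed $h$.

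These properties exclude each other. There are $O(n^2)$ literals, so in the wild case $\mathrm{br}_\Phi(h,n)$ lies between $\Omega(n^{\lfloor h/\gamma\rfloor})$ and $O(n^{2h})$.

### 2.3 Types and templates

A *base* is a model $D$, and we write $Z$ for $V(D)$. In a structure $M$ extending $D$, the elements outside $Z$ are *ordinary*. For distinct ordinary $a,b$, the *pair type* $\mathrm{tp}_M(a,b)$ is $M|(Z\cup\{a,b\})$ with $a,b$ renamed to fixed placeholders $x,y$. The *unary type* $\mathrm{tp}_M(a)$ is defined likewise.

A pair type $t$ includes the unary types of both its arguments. We write $\bar t$ for $t$ with $x,y$ exchanged, and $t(a,b)$ for $t$ with $a,b$ substituted for $x,y$. An extension of $D$ is specified by unary types and by pair types agreeing with them.

Let $f$ map a finite set $U$, disjoint from $Z\cup C$, to the ordinary elements of $M$. A *lift of $M$ along $f$* is a structure $N\supseteq D$ on $Z\cup U$ such that
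$$\mathrm{tp}_N(u)=\mathrm{tp}_M(f(u)),\qquad \mathrm{tp}_N(u,v)=\mathrm{tp}_M(f(u),f(v))\ \text{ whenever } f(u)\ne f(v).$$
We call $u$ a *copy* of $f(u)$. A model is *expandable over $D$* if along every such $f$ it has a lift that is a model.

A *$D$-template* $B$ is a finite, possibly empty, set of *colours*. Each colour $i$ has a unary type $\tau_i$, and each ordered pair $(i,j)$, including $i=j$, has a nonempty set $T_{ij}$ of pair types. The members of $T_{ij}$ have unary types $\tau_i,\tau_j$, and $T_{ji}=\{\bar t:t\in T_{ij}\}$.

The template *colours* an extension $M$ of $D$ if some map $\chi$ from its ordinary elements to $B$ satisfies $\mathrm{tp}_M(a)=\tau_{\chi(a)}$ and $\mathrm{tp}_M(a,b)\in T_{\chi(a)\chi(b)}$ for $a\ne b$. It is *safe* if every structure it colours is a model. By locality, safety is decidable.

We also regard $B$ as a relational structure. For each set $\rho$ of literals on $Z\cup\{x,y\}$ it has the binary relation
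$$\rho^B=\{(i,j):\rho\subseteq t\text{ for some }t\in T_{ij}\}.$$
Taking $\rho=t$ shows that a homomorphism of templates carries colourings to colourings. A *Mal'tsev polymorphism* of $B$ is a homomorphism $\mu:B^3\to B$ with $\mu(i,j,j)=\mu(j,j,i)=i$ for all $i,j$.

Besides the finite Ramsey theorem, we use two published results, both only in Section 3.6.

- **[15]** It is decidable whether a universal first-order sentence, with equality and without function symbols, has arbitrarily large finite models.
- **[4]** For a fixed finite set of relations on a finite domain preserved by a Mal'tsev operation, constraint satisfaction is solvable in polynomial time.

## 3 A classification of terminologies

We first describe three obstructions, each of which makes a terminology wild. In their absence, we show that finitely many safe templates describe all models. The polymorphisms of these templates then decide the case. The lemmas below lead to Theorem 1.

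### 3.1 Rigid elements

Let $a$ be an element of a model $M$. Let $t$ be a pair type over $M|\emptyset$ both of whose unary types are that of $a$. The structure $M[a,t,m]$ replaces $a$ by $a_1,\dots,a_m$, each related to the other elements as $a$ was, with $t(a_i,a_j)$ for $i<j$. By locality, if $M[a,t,w]$ is a model, then so is $M[a,t,m]$ for every $m$. We call $a$ *rigid in $M$* if $M[a,t,w]$ is a model for no $t$.

Let $p$ be the number of structures on two given elements. Choose $\lambda$ so that every $p$-colouring of the pairs of a $\lambda$-element set has a homogeneous subset of size $w$.

**Lemma 2.** *Let $a$ be rigid in $M$.*

1. *It is rigid in every model extending $M$.*
2. *It is rigid in $M|(W\cup\{a\})$ for some $W\subseteq V(M)\setminus\{a\}$ with $|W|\le pw$.*
3. *If $N$ is a model, there are fewer than $\lambda$ elements $b$ of $N$ outside $V(M)\setminus\{a\}$ such that renaming $a$ to $b$ turns $M$ into a restriction of $N$.*

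*Proof.* For (1), if $N\supseteq M$, then $M[a,t,w]$ is a restriction of $N[a,t,w]$. For (2), choose for each $t$ at most $w$ elements on which $M[a,t,w]$ is not a model, and let $W$ collect those that are not copies of $a$. For (3), order $\lambda$ such elements and colour their pairs by their types over $N|\emptyset$. A homogeneous subset of size $w$ gives a copy of some $M[a,t,w]$ inside $N$, which is impossible. ∎

**Lemma 3.** *If models can have arbitrarily many rigid elements, then $\Phi$ is wild.*

*Proof.* Fix $r$. In a model with $m$ rigid elements, choose for each of them, $a$, a set $W_a$ as in Lemma 2(2). Join two rigid elements if one lies in the set of the other. Every subgraph of this graph has average degree at most $2pw$, so there is an independent set of size at least $m/(2pw+1)$.

Hence arbitrarily large models $M$ contain rigid elements $a_1,\dots,a_r$ with $a_i\notin W_{a_j}$ for all $i,j$. Put
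$$S=\bigcup_i(W_{a_i}\cup\{a_i\}),\qquad Q=\bigcup_i M|(W_{a_i}\cup\{a_i\}).$$
There are finitely many such configurations up to renaming, so we may fix one that occurs in arbitrarily large models. The length of $Q$ is at most $\gamma r$, where $\gamma$ is the number of atoms on $pw+1$ elements.

Take the empty ABox on a set $V$ of $n\ge|S|$ individuals. Each of the $\Omega(n^{|S|})$ injections $g:S\to V$ yields a consistent query $g(Q)$: restrict a large model to $n$ elements including $S$, and rename them. A single model on $V$ contains $g(Q)$ for at most $n^{|S|-r}\lambda^r$ injections. Indeed, once $g$ is chosen outside $\{a_1,\dots,a_r\}$, Lemma 2(3) leaves fewer than $\lambda$ choices for each $g(a_i)$. Thus a $\gamma r$-cover has $\Omega(n^r)$ members. ∎

Until Theorem 1, assume that the number of rigid elements is bounded, and let $e_0$ be its maximum. For each model $M$ choose a model $M^+\supseteq M$ with as many rigid elements as possible, and let $E_M$ be their set.

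A model $M\supseteq D$ is *stable over $D$* if no model extending $M$ has a rigid element outside $Z$. Models extending a stable model are stable.

**Lemma 4.**

1. *Let $M$ be stable over $D$, and let $f$ map a finite set $U$ of new individuals to ordinary elements of $M$. Then some model on $V(M)\cup U$ extends $M$ and is a lift along $f\cup\mathrm{id}$. In particular, $M$ is expandable over $D$.*
2. *For every model $M$ and $Z\subseteq V(M)$, the model $M^+$ is stable over $M^+|(Z\cup E_M)$. Deleting $E_M\setminus Z$ from $M$ leaves a model expandable over $M|Z$.*

*Proof.* For (1), add the members $u$ of $U$ one at a time. The element $f(u)$ is not rigid in the current model $N$, so some $N[f(u),t,2]$ is a model. Name its two copies $f(u)$ and $u$.

For (2), by Lemma 2(1) and maximality, every model extending $M^+$ has exactly the rigid elements $E_M$. This proves stability. For expandability, take the lifts supplied by (1) and delete $E_M\setminus Z$ from them. ∎

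### 3.2 Zigzags and fans

The remaining proofs of wildness use a common amplification step.

**Lemma 5.** *Let $D$ be a base and $g$ a positive integer. Suppose that for each $k\ge2$ there are a model $N$ expandable over $D$, a set $V\supseteq Z$ with $|V|\le gk^2$, an ABox $\mathcal A$ on $V$, and queries $Q_1,\dots,Q_k$ on $V$ of length at most $g$, such that:*

*(a) $\mathcal A\cup Q_i\cup Q_j$ is inconsistent for $i\ne j$;*

*(b) for each $i$, some map $f_i$ from $V\setminus Z$ to the ordinary elements of $N$ turns $\mathcal A\cup Q_i$ into a subset of $N$, without identifying distinct individuals that occur in the same literal.*

*Then $\Phi$ is wild.*

*Proof.* Take $2r$ copies of $V$ sharing only $Z$, and the union of the corresponding copies of $\mathcal A$. For a sequence $(i_1,\dots,i_{2r})$, form the query that places $Q_{i_l}$ on the $l$-th copy. It is consistent with the ABox, since both are contained in any lift of $N$ along the union of the maps $f_{i_l}$. By (a), no model of the ABox contains the queries of two different sequences.

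We have $k^{2r}$ queries of length at most $2gr$ on at most $2rgk^2$ individuals. Taking $k=\lfloor\sqrt{n/(2rg)}\rfloor$ gives $\mathrm{br}_\Phi(2gr,n)=\Omega(n^r)$. ∎

A *bad zigzag over $D$* is a model $M$ expandable over $D$, with distinct ordinary elements $a,a',b,b'$ and a pair type $t$, such that
$$\mathrm{tp}(a,b')=\mathrm{tp}(a',b')=\mathrm{tp}(a',b)=t,$$
and changing $\mathrm{tp}(a,b)$ to $t$ yields a structure that is not a model.

A *$k$-fan over $D$* is a model $N\supseteq D$ together with a pair type $t$. Its ordinary elements are the disjoint union of singletons $\{a_i\},\{b_i\}$ for $1\le i\le k$ and of sets $W_{ij}$ of size at most $w$ for $i<j$. We require:

- (F1) $\mathrm{tp}(a_i,b_i)=t$ for all $i$;
- (F2) for each $u\in\bigcup W_{ij}$, the type $\mathrm{tp}(a_l,u)$ does not depend on $l$;
- (F3) for $i<j$, changing $\mathrm{tp}(a_i,b_j)$ to $t$ in $N|(Z\cup W_{ij}\cup\{a_i,b_i,b_j\})$ yields a structure that is not a model.

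Deleting an index, with all elements that carry it, leaves a fan.

**Lemma 6.** *If over some base there is a bad zigzag, or there are $k$-fans for all $k$, then $\Phi$ is wild.*

*Proof.* Given a bad zigzag $M$, put $V_0=V(M)\setminus\{a,b\}$ and add individuals $u_i,v_i$ for $i\le k$. Let $\mathcal A$ be the union of the sets $t(u_i,v_j)$ for $i\ne j$. Let $Q_i$ consist of $M|(V_0\cup\{a\})$ with $a$ renamed to $u_i$, and $M|(V_0\cup\{b\})$ with $b$ renamed to $v_i$.

For $i\ne j$, the set $\mathcal A\cup Q_i\cup Q_j$ contains the forbidden structure on $V_0\cup\{u_i,v_j\}$. Define $f_i$ to fix $V_0\setminus Z$, to send $u_i,v_i$ to $a,b$, and to send $u_j,v_j$ to $a',b'$ for $j\ne i$. Lemma 5 applies with $N=M$.

Now take a $(k+e_0)$-fan. By Lemma 4(2), deleting $e_0$ suitable indices leaves a $k$-fan $N$ that is expandable over $D$. Replace $a_1,\dots,a_k$ by one individual $a$. The ABox consists of the restriction of $N$ to the other elements and of the common types in (F2), placed on the pairs $(a,u)$. Put $Q_i=t(a,b_i)$.

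Condition (a) of Lemma 5 follows from (F3). For (b), let $f_i$ send $a$ to $a_i$ and fix everything else. There are $O(k^2)$ individuals, so the lemma applies. ∎

We call $\Phi$ *unobstructed* if the number of rigid elements has a maximum $e_0$, and over every base with at most $2e_0$ elements there is no bad zigzag and, for some $k$, no $k$-fan. By Lemmas 3 and 6, every other terminology is wild.

### 3.3 Reduction to finite templates

A *$t$-walk* from $a$ to $b$ is a sequence $a=a_0,b_0,a_1,b_1,\dots,a_l,b_l=b$ of ordinary elements, with $l\ge0$, in which all pairs $(a_i,b_i)$ and $(a_{i+1},b_i)$ have type $t$. Elements may repeat, but consecutive ones are distinct. The next lemma says that a $t$-walk between two elements allows copies of them to be given type $t$.

**Lemma 7.** *Suppose there is no bad zigzag over $D$. Let $M$ be stable over $D$, and let $f$ map a finite set $U$ of new individuals to ordinary elements of $M$. Prescribe types $t_{uv}$ for some ordered pairs of distinct members of $U$, using at most one orientation of each pair. Assume that for each such pair $M$ has a $t_{uv}$-walk from $f(u)$ to $f(v)$.*

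*Then some model on $Z\cup U$ extends $D$, gives every $u$ the unary type of $f(u)$, and has all the prescribed pair types.*

*Proof.* Choose a walk for each prescribed pair, and add a separate new copy of each of its interior terms. Lemma 4(1) gives a model extending $M$ that contains $U$ and all these copies. In it each prescribed pair $(u,v)$ is joined by a $t_{uv}$-walk $u=a_0,b_0,\dots,a_l,b_l=v$ with distinct terms. Its interior terms belong to no other chosen walk.

For $i=1,\dots,l$, change $\mathrm{tp}(u,b_i)$ to $t_{uv}$. Just before this change, the pairs $(u,b_{i-1})$, $(a_i,b_{i-1})$ and $(a_i,b_i)$ have type $t_{uv}$. The current model extends $M$, so it is stable and hence expandable. As there is no bad zigzag, the result is again a model, and it still extends $M$.

These changes affect only $\{u,v\}$ and pairs containing an interior term of its own walk. We can therefore treat all prescribed pairs in turn. Finally, restrict to $Z\cup U$. ∎

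**Lemma 8.** *Let $q$ be the number of pair types over $D$, and let $k\ge q+2$. Choose $m$ so that every $2^q$-colouring of the pairs of an $m$-element set has a homogeneous subset of size $k$. If there is neither a bad zigzag nor a $k$-fan over $D$, then every model stable over $D$ is coloured by a safe $D$-template with at most $m^q$ colours.*

*Proof.* Let $M_0$ be stable. If it has no ordinary element, use the empty template. Otherwise, use Lemma 4(1) to extend it to a model $M$ that is a lift with $m^q+1$ copies of each ordinary element. Let $L_t$ be the set of ordinary elements $a$ of $M$ such that $\mathrm{tp}_M(a,b)=t$ for some $b$.

For a model $N\supseteq M$, let $\approx_t$ be the least equivalence relation on its ordinary elements that relates $a,a'$ whenever $\mathrm{tp}_N(a,b)=\mathrm{tp}_N(a',b)=t$ for some $b$. Choose $N$ to minimize the sum, over all $t$, of the number of $\approx_t$-classes meeting $L_t$. This $N$ is stable.

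**Each $L_t$ meets fewer than $m$ classes.** Otherwise, for some $t$ there are $b_1,\dots,b_m\in L_{\bar t}$ in distinct $\approx_{\bar t}$-classes. Choose $a_i$ with $\mathrm{tp}(a_i,b_i)=t$. The $a_i$ are distinct, since $a_i=a_j$ would give $b_i\approx_{\bar t}b_j$.

Colour $\{i,j\}$ by the set of types $s$ with $a_i\approx_s a_j$. After passing to $k$ indices and renumbering, for each $s$ the elements $a_1,\dots,a_k$ are either all $\approx_s$-equivalent or pairwise inequivalent.

Let $u$ be any ordinary element of $N$. At least $q+1$ of the $a_i$ differ from $u$, so two of them have the same type $s_u=\mathrm{tp}(a_i,u)=\mathrm{tp}(a_j,u)$. Hence all of $a_1,\dots,a_k$ are $\approx_{s_u}$-equivalent, and
$$\text{for every } l\le k \text{ there is an } s_u\text{-walk from } a_l \text{ to } u. \tag{1}$$

For $i<j$, extend $N$ to a structure $N_{ij}$ by one element $a$. Give $(a,b_i)$ and $(a,b_j)$ type $t$, and give $(a,u)$ type $s_u$ for every other ordinary $u$. These types agree on the unary type of $a$, which is that of all the $a_l$.

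Passing to $N_{ij}$ merges the classes of $b_i$ and $b_j$ and splits no class. By minimality, $N_{ij}$ is not a model. So there is a set $W'_{ij}$ of at most $w$ ordinary elements, other than $a,b_i,b_j$, such that $N_{ij}|(Z\cup W'_{ij}\cup\{a,b_i,b_j\})$ is not a model.

Take new copies $a_l^*,b_l^*$ of $a_l,b_l$ and pairwise disjoint new copies $W_{ij}$ of the $W'_{ij}$. Prescribe:

- the original types within each set $W_{ij}\cup\{b_i^*,b_j^*\}$;
- the type $t$ on each pair $(a_l^*,b_l^*)$;
- the type $s_u$ on $(a_l^*,u^*)$, for every $l$ and every copy $u^*\in\bigcup W_{ij}$ of an element $u$.

The first two kinds are justified by walks with two terms, and the third by (1). Lemma 7 supplies a model with these types. It is a $k$-fan, a contradiction.

**Construction of the template.** Colour each ordinary element $a$ of $M$ by recording, for every $t$, its $\approx_t$-class if $a\in L_t$ and a blank otherwise. There are at most $m^q$ colours. Elements of equal colour lie in a common $L_t$, so they have the same unary type.

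For each ordinary element of $M_0$, choose two of its copies with the same colour. Let $B$ consist of the colours so chosen. Let $T_{ij}$ be the set of types of pairs of distinct elements of $M$ coloured $i,j$. These sets are nonempty, also for $i=j$. Thus $B$ is a template, and it colours $M_0$.

To prove safety, let $B$ colour a structure $P$. Send each ordinary element $u$ of $P$ to an element $f(u)$ of $M$ of the same colour. If $t=\mathrm{tp}_P(u,v)$, then $t=\mathrm{tp}_M(a,b)$ for some $a,b$ having the colours of $f(u),f(v)$. Consequently $f(u)\approx_t a$ and $b\approx_{\bar t}f(v)$, which gives a $t$-walk from $f(u)$ to $f(v)$ in $N$. Lemma 7, with every pair prescribed, shows that $P$ is a model. ∎

**Lemma 9.** *If $\Phi$ is unobstructed, there is a constant $c\ge1$ with the following property. For every model $M$ and every $Z\subseteq V(M)$ with $|Z|\le e_0$, the result of deleting $E_M\setminus Z$ from $M$ is coloured by a safe $(M|Z)$-template with at most $c$ colours.*

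*Proof.* Up to renaming, there are finitely many bases with at most $2e_0$ elements. Let $c$ be the largest of their bounds in Lemma 8. By Lemma 4(2), $M^+$ is coloured by a safe template over $M^+|(Z\cup E_M)$ with at most $c$ colours.

Delete from its types all literals mentioning $E_M\setminus Z$. The reduced template colours the required restriction of $M$. It is safe because any structure it colours extends to one coloured by the original template: restore the unary types according to the colours, and choose an original pair type above each reduced one. ∎

### 3.4 Selecting branches from a template

Let $\Phi$ be unobstructed, with $c$ as in Lemma 9. From now on bases have at most $e_0$ elements, and $q$ bounds the number of pair types over each of them.

Among the safe $D$-templates with at most $c$ colours, call $B$ *extremal* if the following hold:

- every such template that receives a homomorphism from $B$ has a homomorphism back to $B$;
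- every endomorphism of $B$ is an automorphism.

Every safe $D$-template with at most $c$ colours maps to an extremal one. Indeed, there are finitely many up to isomorphism, so we may pass to one that is maximal in the homomorphism preorder, and then to a smallest endomorphic image.

**Lemma 10.** *If some extremal template $B$ has no Mal'tsev polymorphism, then $\Phi$ is wild.*

*Proof.* An *instance* is a finite structure $I$ with a binary relation $\rho^I$ for each relation symbol $\rho$ of $B$.

**Encoding instances as ABoxes.** For a large integer $\nu$, give each two-element subset of $[\nu]=\{1,\dots,\nu\}$ an orientation and a label $\rho$, independently and uniformly at random. For fixed $\rho$ and sets $X,Y$ of size at least $(\nu-e_0)/c$, the probability that no arc labelled $\rho$ leads from $X$ to $Y$ is $2^{-\Omega(\nu^2)}$. There are at most $4^\nu$ pairs $X,Y$. So we may fix $\nu>e_0$ and a labelling for which this never happens.

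Define an ABox $\mathcal A(I)$ on $Z\cup(I\times[\nu])$. It consists of $D$ and of the literals $\rho((u,\alpha),(v,\alpha'))$, for all $(u,v)\in\rho^I$ and all arcs $(\alpha,\alpha')$ labelled $\rho$. Each unordered pair of ordinary individuals receives at most one $\rho$. We have two facts.

(i) If $g:I\to B$ is a homomorphism, then $\mathcal A(I)$ is contained in a structure coloured by $B$. Give $(u,\alpha)$ the colour $g(u)$, and choose for each pair an allowed type containing its assigned literals.

(ii) If $\mathcal A(I)$ is consistent, then $I$ maps homomorphically to a safe $D$-template with at most $c$ colours. By Lemma 9, such a template colours a model of $\mathcal A(I)$ after at most $e_0$ deletions. Send $u$ to a most frequent colour on $\{u\}\times[\nu]$. The property of the labelling shows that every relation is preserved.

**The conflicting queries.** In $B^3$, identify the diagonal with $B$, and put
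$$X=\{(a,b,b):a\ne b\},\qquad Y=\{(b,b,a):a\ne b\}.$$
In both cases call $a$ the *odd entry*. Take a copy of $B^3$ for each ordered pair $(i,j)$ of distinct members of $[k]$. Identify the diagonals of all copies. Identify the $X$-parts of copies with the same $i$, obtaining $X_i$, and the $Y$-parts of copies with the same $j$, obtaining $Y_j$. Call the resulting instance $I_k$.

Let $J_i$ be the instance on $B\cup X_i\cup Y_i$ that contains, for each $z\in X_i\cup Y_i$, all relations of $B$ with $z$ substituted for its odd entry. Put $\mathcal A=\mathcal A(I_k)$ and $Q_i=\mathcal A(J_i)$. There are $O(k^2)$ individuals, and the length of $Q_i$ is bounded independently of $k$.

Fix $i$. Use the first projection on the copies $(i,j)$, the third on the copies $(j,i)$, and the second on all other copies. These maps agree on the identified parts: they choose the odd entry on $X_i\cup Y_i$ and the repeated entry on $X_j\cup Y_j$ for $j\ne i$. They therefore define a homomorphism $I_k\cup J_i\to B$.

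By (i), each $\mathcal A\cup Q_i$ lies in a structure coloured by $B$. Take copies of these $k$ structures sharing only $Z$, and fill in the remaining pairs with allowed types. The result $N$ is a model. It is expandable because copies of an element of colour $a$ can be joined by a type in $T_{aa}$. This gives condition (b) of Lemma 5.

For (a), suppose that $\mathcal A\cup Q_i\cup Q_j$ is consistent, with $i\ne j$. By (ii), $I_k\cup J_i\cup J_j$ maps to a safe template $B'$ with at most $c$ colours. The diagonal gives a homomorphism $B\to B'$, so $B'$ maps back to $B$. We obtain a homomorphism $g:I_k\cup J_i\cup J_j\to B$. After composing with an automorphism, we may assume that it fixes the diagonal pointwise.

Let $z\in X_i\cup Y_j$ have odd entry $a$. By the definition of $J_i$ and $J_j$, the map sending $a$ to $g(z)$ and fixing the other colours is an endomorphism of $B$. It is bijective, so $g(z)=a$. Thus $g$ is a Mal'tsev polymorphism on the copy $(i,j)$, a contradiction. Lemma 5 now applies. ∎

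We turn to the upper bound. Let $B$ be a safe $D$-template and $\mathcal A$ an ABox on $V=Z\cup\{v_1,\dots,v_m\}$, with $m\ge2$. For distinct ordinary $u,v$, let $\mathcal A_{uv}$ be the set of literals of $\mathcal A$ on $Z\cup\{u,v\}$, with $u,v$ renamed to $x,y$. A *solution* is a map $\chi:V\setminus Z\to B$ with $(\chi(u),\chi(v))\in(\mathcal A_{uv})^B$ for all $u\ne v$.

A solution exists exactly when some structure on $V$ coloured by $B$ contains $\mathcal A$. In that case the following procedure returns such a structure, which is a model.

> **procedure** *Sample*$(B,V,\mathcal A)$
> 1. **for** $j=1,\dots,m$: choose $\chi(v_j)$ uniformly among the colours for which the partial map on $v_1,\dots,v_j$ extends to a solution;
> 2. **for** $i<j$: choose $\mathrm{tp}(v_i,v_j)$, independently and uniformly, among the members of $T_{\chi(v_i)\chi(v_j)}$ containing $\mathcal A_{v_iv_j}$;
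> 3. **return** the resulting structure.

**Lemma 11.** *Suppose $B$ has at most $c$ colours and a Mal'tsev polymorphism $\mu$. Let $Q$ have length at most $h$, and suppose that $\mathcal A\cup Q$ is contained in a structure on $V$ coloured by $B$. Then the output of Sample contains $Q$ with probability at least $\varepsilon_h=(c^{2c^2}q)^{-h}$.*

*Proof.* Fix such a structure $M^*$ and its colouring $\chi^*$. Let $z_1,\dots,z_l$, with $l\le2h$, be the ordinary individuals in $Q$. The set of solutions is closed under pointwise application of $\mu$.

Let $F_j$ be the set of triples $(i,\alpha,\alpha')$ for which there are two solutions that agree on $v_1,\dots,v_j,z_1,\dots,z_{i-1}$ and take the values $\alpha,\alpha'$ at $z_i$. Then $F_0\supseteq F_1\supseteq\dots\supseteq F_m$ and $|F_0|\le2hc^2$. So $F_j\ne F_{j+1}$ for at most $2hc^2$ indices $j$.

Call a partial map *good* if it extends to a solution agreeing with $\chi^*$ on all the $z_i$. The empty map is good. In each round of step 1, a good map stays good with probability at least $1/c$. We claim that it certainly stays good in round $j+1$ if $F_j=F_{j+1}$.

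Let $\varphi$ witness goodness after round $j$, and let $\psi_0$ be any solution extending the choices of the first $j+1$ rounds. Suppose that $\psi_{i-1}$ extends those choices and agrees with $\varphi$ on $z_1,\dots,z_{i-1}$. Then
$$(i,\varphi(z_i),\psi_{i-1}(z_i))\in F_j=F_{j+1}.$$
Let $\varphi',\psi'$ witness membership in $F_{j+1}$, and put $\psi_i=\mu(\varphi',\psi',\psi_{i-1})$. By the Mal'tsev identities, $\psi_i$ agrees with $\psi_{i-1}$ on $v_1,\dots,v_{j+1},z_1,\dots,z_{i-1}$, and with $\varphi$ at $z_i$. The solution $\psi_l$ proves the claim.

Hence $\chi$ agrees with $\chi^*$ on all the $z_i$ with probability at least $c^{-2hc^2}$. In that event, the literals of $Q$ with at most one ordinary individual hold. The remaining literals involve at most $h$ pairs, and each pair independently receives its type in $M^*$ with probability at least $1/q$. ∎

### 3.5 The classification

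**Theorem 1.** *Let $\Phi$ be a satisfiable terminology, with unique names and ABoxes of literals. If $\Phi$ is unobstructed and all its extremal templates have Mal'tsev polymorphisms, then it is tame of some type $(e,\delta)$, and*
$$\mathrm{br}_\Phi(h,n)\le 2^{O(h)}n^e\log n\qquad(h\ge1,\ n\ge2),$$
*where the implicit constant depends only on $\Phi$. Otherwise $\Phi$ is wild.*

*Proof.* The last assertion follows from Lemmas 3, 6 and 10. Assume the conditions of the first.

Call a model *large* if it has at least $e_0+3$ elements. If there is none, the number of models on any set is bounded and the type is $(0,0)$. Otherwise, let $e$ be the greatest number of rigid elements of a large model, and call a large model attaining it *full*.

Every model extending a full model has the same rigid elements. So a full model is stable over its restriction to them, and we take its types over that base. Put $\delta=1$ if some full model has distinct ordinary elements $a,a',b$ with $\mathrm{tp}(a,b)\ne\mathrm{tp}(a',b)$. Otherwise put $\delta=0$.

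**Lower bound.** Fix a full model $M$, with such elements $a,a',b$ if $\delta=1$. Let $h$ be at least its number of literals. Take the empty ABox on a set $V$ of $n\ge|V(M)|$ individuals, and let $\mathcal F$ be an $h$-cover.

For every injection $g:V(M)\to V$, the query $g(M)$ is consistent by Lemma 4(1). The rigid elements of any model containing it are exactly the images of those of $M$. Thus every $e$-element set $Z\subseteq V$ is the set of rigid elements of some member of $\mathcal F$, and $|\mathcal F|\ge\binom ne$.

Suppose $\delta=1$. Fix $Z$ and $z\in V\setminus Z$, and let $M_1,\dots,M_d$ be the members of $\mathcal F$ whose set of rigid elements is $Z$. Given distinct $u,v\notin Z\cup\{z\}$, choose $g$ sending the rigid elements onto $Z$ and $a,a',b$ to $u,v,z$. This shows that the sequences $(\mathrm{tp}_{M_i}(u,z))_{i\le d}$ are different for different $u$. Hence $q^d\ge n-e-1$. Summing over $Z$ gives $|\mathcal F|=\Omega(n^e\log n)$.

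**Upper bound.** Let $\mathcal A$ be an ABox on $V$, with $|V|\le n$. If $|V|<e_0+3$, keep all models containing $\mathcal A$. Otherwise consider the triples $(Z,D,B)$ in which $Z\subseteq V$ has at most $e$ elements, $D$ is a base on $Z$, and $B$ is an extremal $D$-template, taken up to isomorphism. There are $O(n^e)$ triples.

Every model $M$ on $V$ is coloured by the template of one of them. Indeed, $M^+$ is large, so $|E_M|\le e$, and Lemma 9 applies with $Z=E_M\cap V$ without deleting any element of $M$.

There are $H=n^{O(h)}$ ground queries of length at most $h$. For each triple having a solution, run *Sample* independently $\lceil\varepsilon_h^{-1}\ln(nH)\rceil$ times. By Lemma 11, a query consistent with $\mathcal A$ is missed with probability at most $1/(nH)$. So with probability at least $1-1/n$ the outputs form an $h$-cover. Their number is $2^{O(h)}n^e\log n$.

It remains to remove the logarithm when $\delta=0$ and $h$ is fixed. Sample only for the triples with $|Z|<e$, which gives $O(n^e)$ models. This accounts for all queries witnessed by a model $M$ with $|E_M\cap V|<e$.

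If $|E_M\cap V|=e$, then $M^+$ is full. Since $\delta=0$, changing either member of an ordered pair of distinct ordinary elements to a third element preserves its type. There are at least three ordinary elements, so all these pairs have one type. Thus $M$ is determined by $E_M$, its restriction to $E_M$, and that type. There are $O(n^e)$ such models, and we add all those containing $\mathcal A$. ∎

### 3.6 Decidability and complexity issues

**Theorem 2.** *It is decidable whether a satisfiable terminology is tame. If it is, its type $(e,\delta)$ is computable.*

*Proof.* We check the conditions of Theorem 1 in turn.

**Rigid elements.** By Lemma 2, some model has at least $k$ rigid elements exactly when some model is the union of $k$ tuples of length $pw+1$, with repetitions allowed, such that the first entries are distinct and each is rigid in the restriction to its own tuple.

Describe such a family by relations on the index set $[k]$ that record the atoms and equalities holding among entries and constants. We require that the recorded equality be a congruence, that the resulting structure satisfy $\Phi$, and that the first entries be as described. Each requirement is a universal condition on boundedly many indices. By [15], we can decide whether they hold for arbitrarily large $k$. If they do, $\Phi$ is wild. Otherwise a search over $k$ finds $e_0$.

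**Zigzags.** A bad zigzag can be restricted to at most $w+4$ ordinary elements. A given model is expandable exactly when some lift with $\lambda$ copies of each ordinary element is a model. For the nontrivial direction, order the copies of each element and choose $w$ homogeneous ones. By locality, these can be replaced by any number of ordered copies with the same pair type. Hence the existence of a bad zigzag over a given base is decidable.

**Fans.** Fix a base and a type $t$. Every ordinary element of a $k$-fan is specified by one or two indices and one of boundedly many positions. A fan is therefore described by relations of arity at most four on the linearly ordered set $[k]$. They record which positions are occupied and which atoms hold. The axioms of $\Phi$ and (F1)–(F3) are universal conditions on these relations.

Again [15] decides whether arbitrarily large fans exist. If they do not, a search finds a $k$ for which there is no $k$-fan. Thus we can decide whether $\Phi$ is unobstructed and, if so, compute $c$ from Lemmas 8 and 9.

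**Templates and exponents.** The extremal templates and their ternary polymorphisms can be listed by exhaustive search. Finally, $e$ and $\delta$ are witnessed by models with at most $e_0(pw+2)+6$ elements. To see this, keep the rigid elements, their sets from Lemma 2(2), the three elements witnessing $\delta=1$ if there are any, and enough further elements for the model to remain large. ∎

**Theorem 3.** *Fix a tame terminology of type $(e,\delta)$. Consistency of an ABox of literals on $n\ge2$ uniquely named individuals is decidable in polynomial time. Given also $h\ge1$, a randomized algorithm running in time $2^{O(h)}n^{O(1)}$ returns at most $2^{O(h)}n^e\log n$ models containing the ABox, which form an $h$-cover with probability at least $1-1/n$.*

*Proof.* Sets with fewer than $e_0+3$ individuals are handled by exhaustive search. For larger sets, the ABox is consistent exactly when one of the $O(n^e)$ triples in the proof of Theorem 1 has a solution. A Mal'tsev polymorphism preserves all singleton relations, so [4] decides in polynomial time whether a partial colouring extends to a solution. This decides consistency and implements *Sample* in polynomial time. The rest is the sampling argument in the proof of Theorem 1. ∎

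In particular, unless $\mathrm P=\mathrm{NP}$, every terminology with NP-hard ABox consistency is wild.

## 4 Remarks on different versions of the problem

The semantics in [7] does not impose unique names. Without that assumption, define covers as sets of arbitrary interpretations satisfying the KB. The classification is then obtained by changing the terminology.

**Proposition 1.** *From $\Phi$ one can compute terminologies $\Phi^{=}$ and $\Phi^{-}$ such that, without unique names, the worst-case size of an $h$-cover for $\Phi$ is $\mathrm{br}_{\Phi^=}(h,n)$ if ABoxes and queries may contain equalities and inequalities, and $\mathrm{br}_{\Phi^-}(h,n)$ if they contain neither.*

*Proof.* Interpretations may be restricted to the named objects. For $\Phi^=$, replace equality by a new binary predicate axiomatized as a congruence.

For $\Phi^-$, consider the class $\mathcal K$ of structures having a congruence whose quotient satisfies $\Phi$. It is decidable and closed under restrictions. We show that every $M\notin\mathcal K$ has a restriction outside $\mathcal K$ of computably bounded size. The terminology $\Phi^-$ then forbids these finitely many structures.

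Call two members of $V(M)\cup C$ *twins* if substituting one for the other in an argument never changes the truth value of an atom. The congruences are the equivalence relations that relate only twins. That two individuals are not twins is witnessed by at most one further individual.

For each equivalence relation $\pi$ on $C$, mark some elements as follows. If $\pi$ relates two non-twins, mark a witness. Otherwise, extend $\pi$ to a congruence by collapsing each twin class disjoint from $C$ and merging every remaining element with a twin constant. The quotient violates $\Phi$ on the constants and at most $w$ other classes. Mark representatives of these classes, and witnesses that they are twins neither of one another nor of any constant.

Restrict $M$ to all marked elements. Any congruence of this restriction induces on $C$ a relation $\pi$ of the second kind, and keeps the representatives chosen for $\pi$ apart from one another and from $C$. Its quotient therefore contains the same violation. ∎

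One could also change the matching rule, accepting a query on an open complete branch whenever their union contains no complementary pair. Each such branch can be replaced by $2^{O(h)}\log n$ random completions, since an accepted query holds in a random completion with probability at least $2^{-h}$. The change saves at most that factor, so wild terminologies still need $n^{\Omega(h)}$ branches.

The following examples use unique names, and $U$ denotes the universal role.

**Example 1.** For $e\ge1$, the axiom $\top\sqsubseteq{\le_e}U.A$ says that $A$ has at most $e$ members. For $e=0$, use $A\sqsubseteq\bot$. Over the vocabulary $\{A\}$ the type is $(e,0)$. With a second, unconstrained concept name, $O(\log n)$ random assignments suffice for each extension of $A$, and the type is $(e,1)$. Thus every type occurs.

**Example 2.** The axiom $A\sqsubseteq\forall R.A$ is wild. Assert $R(a_i,b_j)$ for $i\ne j$. The queries $\{A(a_i),\neg A(b_i)\}$ are individually consistent and pairwise incompatible, and disjoint copies of this ABox multiply their number.

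Adding $\neg A\sqsubseteq\forall R.\neg A$ gives a terminology of type $(0,1)$. Now $A$ is constant on each connected component of the asserted role. Choose its value at random on each unconstrained component, and then choose each remaining permitted role atom at random. Every consistent query of length $h$ holds with probability at least $2^{-3h}$.

**Example 3.** The axiom $\mathsf{Fun}(R)$ is wild by Lemma 3, because the targets of a matching are rigid. The role chain axiom $RR\sqsubseteq\neg U$ has type $(0,1)$. Its models are described by a template with two colours, *source* and *sink*, in which edges are optional from sources to sinks and forbidden elsewhere. All its relations are products of sets of colours, so addition of three arguments modulo 2 is a Mal'tsev polymorphism. Here the colours are not named by any concept of the terminology.

## 5 Conclusions and future work

For every satisfiable purely universal terminology over concepts and roles, and for ABoxes of literals, we have classified the number of branches needed to answer all queries of a sufficiently large fixed length. Either its exponent grows linearly with the length, or it is $\Theta(n^e)$ or $\Theta(n^e\log n)$ for a computable integer $e$.

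The exact exponents of wild terminologies remain open, as do the rates possible for short queries. The decision procedure relies on large Ramsey bounds, and we have not determined the complexity of deciding tameness. Finally, Lemmas 7 and 8 use the fact that predicates are at most binary. It would be interesting to know whether the classification holds for higher arities.
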